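# Bayesian MISE convergence rates of Polya urn based density estimators: counterexamples and a short proof of corrected bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Dirichlet process mixtures give rise to natural random density estimators through the Polya urn. Mukhopadhyay and Bhattacharya stated rates at which two such estimators approach the true density in Bayesian mean integrated squared error ($MISE$). We show that both statements are false, so neither can be proved at its stated strength.

The Escobar–West estimator converges to the true density smoothed a second time. A short convexity argument proves the stated rate for this limit with one added term, $1/n$, and shows that both changes are necessary. The same argument gives a corrected bound for Bhattacharya's estimator under additional conditions. Some additional condition is unavoidable there, because the limit depends on the prior parameters.

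## 1. Introduction

Density estimation with Dirichlet process mixtures goes back to Ferguson (1983) and Lo (1984). Mukhopadhyay and Bhattacharya (2012), henceforth MB, study two estimators of this kind. Their main results are Theorems 6.1 and 6.4. All references to MB concern the arXiv text.

### 1.1 Two estimators based on the Polya urn

Fix $a>0$. For $|y|\le a$, write the truncated normal kernel and its mixtures as
$$
K_s(y\mid\theta)=\frac{e^{-(y-\theta)^2/2s^2}}{\int_{-a}^a e^{-(u-\theta)^2/2s^2}\,du},\qquad K_sF(y)=\int K_s(y\mid\theta)\,dF(\theta).
$$
The data $\mathbf Y=(Y_1,\dots,Y_n)$ are independent draws from $f_0=K_kF_0$, and $\hat k_n$ is an estimator of $k$.

In both models the locations have the urn prior
$$
\theta_1\sim G_0,\qquad \theta_{i+1}\mid\theta_1,\dots,\theta_i\sim\frac{\alpha_nG_0+\sum_{j\le i}\delta_{\theta_j}}{\alpha_n+i}.
$$
The scale $\sigma>0$ has an independent prior that shrinks to zero as $n$ grows.

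#### 1.1.1 The EW model

In the model of Escobar and West (1995), the $Y_i$ are conditionally independent $N(\theta_i,\sigma^2)$ variables. MB's estimator is
$$
\hat f_{EW}=K_{\sigma+\hat k_n}\left(\frac{\alpha_nG_0+\sum_{i=1}^n\delta_{\theta_i}}{\alpha_n+n}\right).
$$

#### 1.1.2 The SB model

The model of Bhattacharya (2008) has $M=M_n$ locations. The labels $Z_1,\dots,Z_n$ are independent and uniform on $\{1,\dots,M\}$, and the $Y_i$ are conditionally independent $N(\theta_{Z_i},\sigma^2)$ variables. MB's estimator is
$$
\hat f_{SB}=K_{\sigma+\hat k_n}\mu_\theta,\qquad \mu_\theta=\frac1M\sum_{j=1}^M\delta_{\theta_j}.
$$

### 1.2 Discussion of the estimators and of earlier work

The likelihood has scale $\sigma\approx0$, whereas the estimators have scale close to $k$. One should therefore expect the locations to follow the observations rather than $F_0$. This suggests a comparison with the ordinary kernel estimator and its mean,
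$$
\bar f_n(y)=\frac1n\sum_{i=1}^nK_k(y\mid Y_i),\qquad f_1(y)=\int_{-a}^aK_k(y\mid x)f_0(x)\,dx .
$$

The usual theory of these mixtures, as in Ghosal and van der Vaart (2001), uses one kernel for both fitting and estimation, and is unaffected by our results. Convergence in Wasserstein distance is studied by Nguyen (2013) and by Chae, De Blasi and Walker (2020). MB confine the locations to a fixed interval by adapting Lemma 11 of Ghosal and van der Vaart (2007). We need to bound their distance from the observations.

Our tools are classical. Bounding a posterior mean through a log partition function is standard in statistical mechanics and PAC-Bayesian theory; see Catoni (2007). For the SB model we also use the method of types (Cover and Thomas, 2006, Chapter 11). Section 7 exploits the familiar link between small-variance mixtures and $k$-means (Kulis and Jordan, 2012). We know of no earlier correction or alternative proof of MB's theorems.

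## 2. Overview of our contributions

**MB's Theorems 6.1 and 6.4 are false as stated.** Section 8 gives a counterexample to both. We prove the following in their place.

For the EW model, Theorem 6.1 below determines exactly when MB's bound holds, whichever fixed density is taken as the target. The proof consists of three short lemmas and the triangle inequality. It dispenses with MB's separate treatment of posterior bias, variance and covariance, and with their mean value points and Taylor expansions.

For the SB model, Theorem 6.3 gives a bound with target $f_1$ and two extra terms. It recovers MB's rate on part of their parameter range. This result is less complete: it needs a lower bound on $\sigma/\sigma_n$, and we do not claim that the extra terms are sharp.

Sections 3 and 4 fix the loss and the assumptions. Section 5 gives two lemmas common to both models, and Section 6 gives the corrected bounds. Section 7 shows that the two estimators can have different limits. Proofs of the auxiliary results are in the supplement, in sections prefixed "S-". No result of MB is assumed.

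## 3. Bayesian MISE

Let $P$ denote the prior, $\Pi$ the posterior, and $E_0$ expectation over the data. Let $\mathbb E$ denote posterior expectation followed by $E_0$. For a bounded function $g$ on $[-a,a]$, put
$$
\|g\|^2=\int g^2f_0,\qquad \mathcal R_{EW}(g)=\mathbb E\|\hat f_{EW}-g\|^2,\qquad \mathcal R_{SB}(g)=\mathbb E\|\hat f_{SB}-g\|^2 .
$$
MB's expected Bayesian $MISE$ is the case $g=f_0$. Note that $\|g\|\le\|g\|_\infty$.

Since $\bar f_n$ is an average of independent terms with mean $f_1$,
$$
E_0\|\bar f_n-g\|^2=\|f_1-g\|^2+\frac Vn,\qquad V=E_0\|K_k(\cdot\mid Y_1)-f_1\|^2. \tag{1}
$$
Here $V>0$, because different values of $Y_1$ give different kernels.

## 4. Assumptions for the two models and the true distribution

### 4.1 Assumptions

The mixing distribution $F_0$ is supported in $[-a-c,a+c]$, where $c>0$. We assume the following.

- **(A1)** $G_0$ is supported in some interval $[-T,T]$ and has density at least $\delta>0$ on $[-a,a]$.
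- **(A2)** $\inf_n\alpha_n>0$.
- **(A3)** There are $0<b_n<\sigma_n\to0$ and $0<\epsilon_n\to0$ such that
$$\frac{P(\sigma>\sigma_n)}{P(b_n<\sigma\le\sigma_n)}=O\left(\frac{\epsilon_n}{1-\epsilon_n}\right).$$
- **(A4)** $\hat k_n>\eta>0$ and $\kappa_n:=E_0(\hat k_n-k)^2\to0$.

MB make all of these assumptions. The density bound in (A1) appears in their Lemma S-2.2. Condition (A2) weakens the standing assumption of their Section 2 that $\alpha_n$ increases; it excludes the vanishing $\alpha_n$ that they try in their Section 7.1.

MB also require that $\sigma/\sigma_n$ have a fixed law, that $b_n\sim\sigma_n$, that $\alpha_n=O(n^\omega)$ with $\omega<1$, and that $\hat k_n$ be strongly consistent. Our bounds do not need these conditions, and our counterexample respects them.

Throughout, $n$ is large, and $C$ and $\rho$ denote positive constants independent of $n$ and of the data.

The kernel is a smooth function of $(y,\theta,1/s)$ on the compact set $[-a,a]\times[-T,T]\times[0,1/\eta]$. Hence there is a constant $L$ such that, for $s\ge\eta$ and $x,x'\in[-T,T]$,
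$$
0<K_s(y\mid x)\le L,\qquad |K_s(y\mid x)-K_k(y\mid x')|\le L\big(|x-x'|+|s-k|\big). \tag{2}
$$

### 4.2 The rates stated by MB

MB's rates involve constants $c_1>0$ and $H_0\in(0,1]$. For $m\in\{n,M_n\}$, put
$$
e_n=\frac{\epsilon_n}{1-\epsilon_n}\exp\left\{\frac{n(a+c_1)^2}{2b_n^2}\right\},\qquad
\epsilon_m^*=e_n\left(\frac{\alpha_n+m}{\alpha_nH_0}\right)^m,\qquad
B_m=\frac{\alpha_n+m}{\alpha_n}e^{-c^2/4\sigma_n^2}.
$$
In particular $e_n\le\epsilon_m^*$. MB assert that $\mathcal R_{EW}(f_0)=O(r_n^{EW})$ and $\mathcal R_{SB}(f_0)=O(r_n^{SB})$, where
$$
r_n^{EW}=\left(\frac{\alpha_n}{\alpha_n+n}\right)^2+B_n+\epsilon_n^*+\sigma_n^2+\kappa_n,
$$
$$
r_n^{SB}=\left(1-\frac1{M_n}\right)^n\left(\frac{\alpha_n+M_n}{\alpha_n}\right)^{M_n}+M_nB_{M_n}+\epsilon_{M_n}^*+\sigma_n^2+\kappa_n .
$$

The SB assertion has one further hypothesis. In the form given in Remark 3 after their Theorem 5.2, it requires that for large $n$
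$$
\frac{C_n}{n}\ge\sigma_n^2\log\frac1{\sigma_n^2}+\frac{\sigma_n^2}{n}\log\frac{1-\epsilon_n}{\epsilon_n}. \tag{3}
$$
As specified in their Section 4.2, $C_n/n$ tends to the variance of $f_0$.

## 5. Convergence of the latent locations to the observations

Let $X_i$ be the location attached to $Y_i$. Thus $X_i=\theta_i$ for EW and $X_i=\theta_{Z_i}$ for SB. With the data held fixed, define
$$
S=\sum_{i=1}^n(X_i-Y_i)^2,\qquad \Psi(\beta)=\int e^{-\beta S}\,dP,\qquad \psi=\log\Psi .
$$
In both models, the posterior given $\sigma$ is proportional to $e^{-S/2\sigma^2}dP$. The function $\psi$ is convex, since $\psi''$ is a variance, and
$$
E[S\mid\mathbf Y,\sigma]=-\psi'\left(\frac1{2\sigma^2}\right). \tag{4}
$$

**Lemma 5.1.** *In both models, $\Pi(\sigma>\sigma_n\mid\mathbf Y)\le Ce_n$.*

*Proof.* See Section S-1.1.

**Lemma 5.2.** *Suppose that $h>0$ satisfies*
$$
P\Big(\max_i|X_i-y_i|\le h\Big)\ge(\rho h)^n\quad\text{for all }y\in[-a,a]^n. \tag{5}
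$$
*Then $\mathbb E\big[S\,\mathbb I_{\{\sigma\le h\}}\big]\le Cnh^2$.*

*Proof.* See Section S-1.2.

To apply these lemmas, set $\tilde f_n=n^{-1}\sum_iK_{\sigma+\hat k_n}(\cdot\mid X_i)$. By (2) and the Cauchy–Schwarz inequality,
$$
\|\tilde f_n-\bar f_n\|_\infty\le L\left(\sqrt{S/n}+\sigma+|\hat k_n-k|\right). \tag{6}
$$

## 6. MISE bounds for the two models

### 6.1 The main result for the EW model

**Theorem 6.1.** *Under (A1)–(A4),*
$$
\mathcal R_{EW}(f_1)=O\left(r_n^{EW}+\frac1n\right).
$$
*Moreover, for every fixed bounded $g$:*

1. *$\mathcal R_{EW}(g)=O(r_n^{EW})$ if and only if $\|f_1-g\|^2+1/n=O(r_n^{EW})$.*
2. *If $r_n^{EW}\to0$, then $\mathcal R_{EW}(g)\to\|f_1-g\|^2$.*

*Remark 1.* With target $f_1$, the rate is exactly MB's as soon as one of $\alpha_n^2/n^2$, $\sigma_n^2$ and $\kappa_n$ is at least of order $1/n$.

*Remark 2.* The proof shows that $B_n$ can be dropped and that $\epsilon_n^*$ can be reduced to $e_n$.

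#### 6.1.1 Prior mass near the observations

**Lemma 6.2.** *In the EW model, (5) holds whenever $\alpha_n\le n$ and $(\log n)/n\le h\le1$.*

*Proof.* See Section S-2.1.

#### 6.1.2 Final calculations

We first show that
$$
\mathbb E\|\hat f_{EW}-\bar f_n\|_\infty^2\le C\left\{\left(\frac{\alpha_n}{\alpha_n+n}\right)^2+e_n+\sigma_n^2+\kappa_n+\frac{\log^2n}{n^2}\right\}. \tag{7}
$$
The squared norm never exceeds $L^2$. So (7) is trivial if $\alpha_n>n$, and by Lemma 5.1 the event $\{\sigma>\sigma_n\}$ contributes at most $Ce_n$.

On $\{\sigma\le\sigma_n\}$, combine (6) with $\|\hat f_{EW}-\tilde f_n\|_\infty\le L\alpha_n/(\alpha_n+n)$. Lemmas 5.2 and 6.2, with $h=\max\{\sigma_n,(\log n)/n\}$, bound the contribution of $S/n$ by $Ch^2$. This proves (7).

By (1), (7) and Minkowski's inequality,
$$
\left|\sqrt{\mathcal R_{EW}(g)}-\sqrt{\|f_1-g\|^2+V/n}\right|\le C\left(\sqrt{r_n^{EW}}+\frac{\log n}{n}\right).
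$$
Since $V>0$ and $(\log n)/n=o(n^{-1/2})$, every assertion of Theorem 6.1 follows. ∎

### 6.2 The main result for the SB model

**Theorem 6.3.** *Assume (A1)–(A4), and that $P(\sigma\ge\gamma\sigma_n)=1$ for a fixed $\gamma>0$. Then*
$$
\mathcal R_{SB}(f_1)=O\left(e_n+\sigma_n^2+\kappa_n+\frac1{M_n\sigma_n}+\frac{M_n\log n}{n}\right).
$$

*Remark.* This is $O(r_n^{SB})$ when $\sigma_n^{-3}=O(M_n)$ and $M_n\log n=O(n\sigma_n^2)$. An example is $M_n=\lceil n^b\rceil$ and $\sigma_n^2=n^{-t}$, with $b<1/2$ and $0<t\le2b/3$.

#### 6.2.1 Prior mass near the observations

**Lemma 6.4.** *In the SB model, (5) holds whenever $M\log n\le n$ and $(2a+1)/M\le h\le1$.*

*Proof.* See Section S-2.2.

#### 6.2.2 Order of the imbalance between components

Let $\pi_j=n^{-1}\#\{i:Z_i=j\}$ and $W=\sum_{j=1}^M|\pi_j-1/M|$.

**Lemma 6.5.** *If $M\le n$ and $\sigma\le a$, then*
$$
E[W^2\mid\mathbf Y,\sigma]\le C\left(\frac1{M\sigma}+\frac{M\log n}{n}\right).
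$$

*Proof.* See Section S-2.3.

#### 6.2.3 Final calculations

Since $\mathcal R_{SB}(f_1)\le L^2$, we may assume that $M_n\sigma_n\ge2a+1$ and $M_n\log n\le n$. By Lemma 5.1, the event $\{\sigma>\sigma_n\}$ contributes at most $Ce_n$ to $\mathbb E\|\hat f_{SB}-\bar f_n\|_\infty^2$.

On $\{\gamma\sigma_n\le\sigma\le\sigma_n\}$, combine (6) with $\|\hat f_{SB}-\tilde f_n\|_\infty\le LW$. Lemma 6.5 bounds the contribution of $W^2$. Lemmas 5.2 and 6.4, with $h=\sigma_n$, bound that of $S/n$ by $C\sigma_n^2$.

Finally, $E_0\|\bar f_n-f_1\|^2=V/n$ by (1). Theorem 6.3 follows. ∎

## 7. Comparison between the limits of EW and SB

The two estimators share the limit $f_1$ when the bounds of Section 6 tend to zero. For smaller $\sigma$, their limits can differ. Let $Q$ have density proportional to $f_0^{1/3}$, and put $f_2=K_kQ$.

**Theorem 7.1.** *Assume (A1), (A2) and (A4). Let $M_n=\lceil n^{1/5}\rceil$ and $P(\sigma\le n^{-1/2})=1$. Then $\mathcal R_{SB}(f_2)\to0$.*

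*Proof.* See Section S-3.1. This is the only proof that uses quantization theory, and neither Section 6 nor Theorem 8.1 depends on it.

Let $F_*$ be the distribution on $[-a,a]$ with density proportional to $N(\theta)=\int_{-a}^ae^{-(u-\theta)^2/2k^2}du$.

**Lemma 7.2.** *We have $f_1=f_0$ if and only if $F_0=F_*$. For every $F_0$, we have $f_2\ne f_1$.*

*Proof.* See Section S-3.2.

## 8. Convergence to the wrong density

### 8.1 A counterexample for both models

By Theorem 6.1 and Lemma 7.2, MB's EW bound fails for **every** $F_0\ne F_*$ whenever (A1)–(A4) hold and $r_n^{EW}\to0$. The following example meets the hypotheses of both of their theorems.

Take $a=1$, $c=3$ and $c_1=1/10$. Let $F_0$ be uniform on $[-4,4]$, let $G_0$ be uniform on $[-5,5]$, and let $\sigma/\sigma_n$ be uniform on $[1/2,1]$. Set
$$
\alpha_n=n^{1/10},\quad M_n=\lceil n^{1/5}\rceil,\quad \sigma_n=n^{-1/10},\quad b_n=\frac{n\sigma_n}{n+1},\quad \frac{\epsilon_n}{1-\epsilon_n}=\exp\left(-\frac{2n}{3\sigma_n^2}\right).
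$$

As $k\to0$, the law $K_k(\cdot\mid\theta)$ concentrates at the point of $[-1,1]$ nearest to $\theta$. The variance of the symmetric density $f_0$ therefore tends to $\frac34+\frac14\cdot\frac13=\frac56$. Fix $k$ so small that this variance exceeds $2/3$. Let $\hat k_n$ be any strongly consistent estimator satisfying (A4), for instance $\hat k_n\equiv k$.

**Theorem 8.1.** *This example satisfies MB's hypotheses, and both $r_n^{EW}$ and $r_n^{SB}$ tend to zero. Nevertheless,*
$$
\lim_n\mathcal R_{EW}(f_0)=\lim_n\mathcal R_{SB}(f_0)=\|f_1-f_0\|^2>0 .
$$

*Proof.* We have $P(\sigma>\sigma_n)=0<P(b_n<\sigma\le\sigma_n)$, and the other conditions of Section 4.1 are immediate. The right side of (3) tends to $2/3$, so (3) holds.

Since $(a+c_1)^2/2=0.605<2/3$, we have $e_n\le\exp(-n^{6/5}/20)$ for large $n$. The remaining factors in $\epsilon_n^*$ and $\epsilon_{M_n}^*$ are $e^{O(n\log n)}$, so both terms tend to zero. So do $B_n$ and $M_nB_{M_n}$. The first term of $r_n^{SB}$ is at most $\exp\{-n/M_n+M_n\log(1+M_n)\}\to0$. Hence both rates tend to zero.

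The bound of Theorem 6.3 also tends to zero. The conclusion follows from Theorems 6.1 and 6.3, Minkowski's inequality and Lemma 7.2. ∎

*Remark 1.* With $\sigma_n=n^{-1/2}$ instead, MB's hypotheses still hold and both rates still tend to zero. The EW limit remains $f_1$, but the SB limit becomes $f_2$. So their SB theorem cannot be repaired merely by changing the target to a function of $f_0$ and $k$. Their Theorem 5.3, which equates the two limits, also fails.

*Remark 2.* In one proof MB identify $C_n$ with the smallest within-cluster sum of squares. Under that reading $C_n/n=O(M_n^{-2})\to0$. Condition (3) then forces $e_n\to\infty$, so the SB bound carries no information.

### 8.2 The gaps in the earlier argument

MB use the mean value theorem to write the limit of the posterior mean as $K_k(y\mid\mu^*(y))$, and then take this to be the true density. Since $\mu^*$ may depend on $y$, each of $f_0$, $f_1$ and $f_2$ has this form. The form therefore does not identify the limit.

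The proofs of their variance bounds, Lemmas 6.2 and 6.5, use an identity of the type $\int\xi^2\,d\Pi=\xi(x^*)\int\xi\,d\Pi$. The mean value theorem gives this when $\xi$ has one sign, but their $\xi$ is a centred variable.

---

# Supplementary Material

## S-1. Proofs of the results in Section 5

### S-1.1 Proof of Lemma 5.1

This is the argument of MB's Lemmas S-2.1 and S-2.4, carried out for both models at once.

Let $I=[-c_1/2,c_1/2]$ and $p=G_0(I)>0$. If all previous urn draws lie in $I$, the next one does so with probability at least $p$. The draws are exchangeable, and the $X_i$ use at most $n$ of them. Hence $P(X_i\in I\text{ for all }i)\ge p^n$. Since $b_n\to0$, for large $n$
$$
\Psi\left(\frac1{2b_n^2}\right)\ge p^ne^{-n(a+c_1/2)^2/2b_n^2}\ge e^{-n(a+c_1)^2/2b_n^2}.
$$

The marginal likelihood of $\sigma$ is proportional to $\sigma^{-n}\Psi(1/(2\sigma^2))$. This is at most $\sigma_n^{-n}$ for $\sigma>\sigma_n$, and at least $\sigma_n^{-n}\Psi(1/(2b_n^2))$ for $b_n<\sigma\le\sigma_n$. Bayes' formula and (A3) give the claim. ∎

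### S-1.2 Proof of Lemma 5.2

Put $\beta=1/(4h^2)$. If $\sigma\le h$, then $1/(2\sigma^2)\ge2\beta$. By (4) and convexity,
$$
E[S\mid\mathbf Y,\sigma]\le\frac{\psi(\beta)-\psi(2\beta)}{\beta}.
$$
The right side is nonnegative and does not depend on $\sigma$.

By (5), $\Psi(2\beta)\ge e^{-n/2}(\rho h)^n$. Integrating first over the independent observations gives
$$
E_0\Psi(\beta)\le\left(\|f_0\|_\infty\int_{\mathbb R}e^{-u^2/4h^2}du\right)^n=\big(2\sqrt\pi\,h\|f_0\|_\infty\big)^n .
$$
By Jensen's inequality, $E_0\psi(\beta)\le\log E_0\Psi(\beta)$. The powers of $h$ cancel, leaving
$$
\mathbb E\big[S\,\mathbb I_{\{\sigma\le h\}}\big]\le4nh^2\log\frac{2\sqrt{\pi e}\,\|f_0\|_\infty}{\rho}.\qquad∎
$$

## S-2. Proofs of the results in Section 6

For $h\le1$, partition $[-a,a]$ into $J=\lceil2a/h\rceil\le(2a+1)/h$ intervals $I_1,\dots,I_J$ of equal length. This length is at most $h$. To prove (5), it suffices to bound from below the probability that each $X_i$ lies in the same interval as $y_i$.

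### S-2.1 Proof of Lemma 6.2

Let $n_j$ be the number of $y_i$ in $I_j$. By the urn rule, the required probability equals
$$
\frac{\prod_{j=1}^J\prod_{l=0}^{n_j-1}\big(\alpha_nG_0(I_j)+l\big)}{\prod_{l=0}^{n-1}(\alpha_n+l)} .
$$
The denominator is at most $(2n)^n$.

Put $w=\min\{1,2a\delta\alpha_n/J\}$. If $n_j\ge1$, the $j$th factor of the numerator is at least $w(n_j-1)!\ge w\,2^{-n_j}n_j!$. The last bound also holds if $n_j=0$. A multinomial coefficient is at most $J^n$, so $\prod_jn_j!\ge n!\,J^{-n}\ge(n/(eJ))^n$. The probability is therefore at least $w^J(4eJ)^{-n}$.

Finally, $J\le Cn/\log n$, and $\log(1/w)\le C\log n$ by (A2). Thus $w^J\ge e^{-Cn}$, which proves (5). ∎

### S-2.2 Proof of Lemma 6.4

Let $M\le n$, and let $A_1,\dots,A_M\subset[-a,a]$ be intervals of length at least $a/n^2$. Keeping only the $G_0$ term at each urn draw gives
$$
P(\theta_j\in A_j\text{ for all }j)\ge\left(\frac{\alpha_n}{\alpha_n+M}\cdot\frac{\delta a}{n^2}\right)^M\ge n^{-CM}. \tag{8}
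$$

Since $J\le M$, we can choose the $A_j$ from $I_1,\dots,I_J$ so that each interval occurs at least $\lfloor M/J\rfloor\ge M/(2J)$ times. Given the event in (8), each label independently selects a location in the interval of $y_i$ with probability at least $1/(2J)$. The required probability is at least $n^{-CM}(2J)^{-n}\ge e^{-Cn}(2J)^{-n}$. ∎

### S-2.3 Proof of Lemma 6.5

Put $t=12a/(M\sigma)$. Since $W\le2$, we may assume that $t\le1/2$. Let $\phi_\sigma$ be the $N(0,\sigma^2)$ density, and write $p_F=\phi_\sigma*F$. Define
$$
\Lambda=\sup_F\prod_{i=1}^np_F(Y_i),\qquad m=\int\prod_{i=1}^np_{\mu_\theta}(Y_i)\,dP(\theta),
$$
where $F$ ranges over probability measures on $\mathbb R$.

*Lower bound for $m$.* Moving mass to the nearest point of $[-a,a]$ cannot decrease any $p_F(Y_i)$. So in $\Lambda$ it suffices to consider $F$ supported on $[-a,a]$.

For such an $F$, let $F'=(1-t)F+tU$, where $U$ is uniform on $[-a,a]$. Let $q_j$ be the $j/M$ quantile of $F'$. The distribution functions of $\mu_q$ and $F'$ differ by at most $1/M$. Integration by parts gives
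$$
\|p_{\mu_q}-p_{F'}\|_\infty\le\frac1M\int|\phi_\sigma'|\le\frac1{M\sigma}.
$$

Choose intervals $A_j\subset[-a,a]$ containing $q_j$, each of length $\sigma/M$. This length is at least $a/n^2$, because $t\le1/2$. If $\theta_j\in A_j$ for all $j$, then $|\phi_\sigma'|\le\sigma^{-2}$ gives $\|p_{\mu_\theta}-p_{\mu_q}\|_\infty\le1/(M\sigma)$.

Since $\sigma\le a$, we have $p_U\ge(2a)^{-1}\int_0^1\phi_1\ge1/(6a)$ on $[-a,a]$. For these $\theta$ it follows that, on $[-a,a]$,
$$
p_{\mu_\theta}\ge(1-t)p_F+\frac t{6a}-\frac2{M\sigma}=(1-t)p_F .
$$
Apply (8), use $1-t\ge e^{-2t}$, and take the supremum over $F$. This gives $m\ge\Lambda e^{-2tn}n^{-CM}$.

*Posterior probability of the proportions.* For a possible value $v$ of $\pi$, put $d(v)=\sum_jv_j\log(Mv_j)$. Every label vector $z$ with proportions $v$ satisfies $M^{-n}=e^{-nd(v)}\prod_iv_{z_i}$. Enlarging the sum over these $z$ to a sum over all label vectors gives
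$$
\Pi(\pi=v\mid\mathbf Y,\sigma)\le\frac{e^{-nd(v)}}{m}\int\prod_{i=1}^n\sum_{j=1}^Mv_j\phi_\sigma(Y_i-\theta_j)\,dP(\theta)\le e^{-nd(v)}\frac\Lambda m .
$$

There are at most $(n+1)^M$ values of $v$. By Jensen's inequality,
$$
nE[d(\pi)\mid\mathbf Y,\sigma]\le\log E\big[e^{nd(\pi)}\mid\mathbf Y,\sigma\big]\le M\log(n+1)+\log\frac\Lambda m\le2tn+CM\log n .
$$
Pinsker's inequality, $W^2\le2d(\pi)$, completes the proof. ∎

## S-3. Proofs of the results in Section 7

### S-3.1 Proof of Theorem 7.1

Let $D(\theta)=\int\min_j(y-\theta_j)^2f_0(y)\,dy$, and let $D_M$ be its minimum over $\mathbb R^M$. By projection onto $[-a,a]$ and compactness, the minimum is attained at some $q\in[-a,a]^M$.

We use the following case of Theorems 6.2 and 7.5 of Graf and Luschgy (2000).

> For a compactly supported density $f_0$ on $\mathbb R$, we have $M^2D_M\to\frac1{12}\big(\int f_0^{1/3}\big)^3$. If sets $\Gamma_M$ of at most $M$ points are such that $M^2D(\Gamma_M)$ has the same limit, then $M^{-1}\sum_{x\in\Gamma_M}\delta_x$ converges weakly to $Q$.

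The limit has mass one, so repeated points are negligible. Thus $M^2(D(\theta)-D_M)\to0$ implies $\mu_\theta\to Q$ weakly. By passing to subsequences, the same implication holds in probability.

Let $\hat D(\theta)=n^{-1}\sum_i\min_j(Y_i-\theta_j)^2$. For $\theta\in[-T,T]^M$, the function $y\mapsto\min_j(y-\theta_j)^2$ is $4T$-Lipschitz on $[-a,a]$. Hence $\sup_\theta|\hat D-D|$ is at most $4T$ times the $L^1$ distance between the empirical and true distribution functions. Its expectation is $O(n^{-1/2})$.

Choose intervals $A_j\subset[-a,a]$ of length $a/n^2$ containing $q_j$. Consider the event that $\theta_j\in A_j$ for all $j$, and that each $Z_i$ indexes a point of $q$ nearest to $Y_i$. By (8), its prior probability is at least $n^{-CM}M^{-n}\ge n^{-Cn}$. On this event, $S\le n\hat D(q)+C$.

Convexity and $\psi(0)=0$ give $-\psi'(\beta)\le-\psi(\beta)/\beta$. By (4), and because $\sigma^2\le1/n$,
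$$
E[S\mid\mathbf Y,\sigma]\le n\hat D(q)+C+C\sigma^2n\log n\le n\hat D(q)+C\log n .
$$
We always have $S\ge n\hat D(\theta)$. Consequently
$$
\mathbb E[D(\theta)-D_M]=O(n^{-1/2})=o(M_n^{-2}),
$$
so $\mu_\theta\to Q$ weakly in probability.

Bounded convergence gives $\mathbb E\|K_k\mu_\theta-f_2\|^2\to0$. By (2), $\|\hat f_{SB}-K_k\mu_\theta\|_\infty\le L(\sigma+|\hat k_n-k|)$, which tends to zero in mean square. ∎

### S-3.2 Proof of Lemma 7.2

For a compactly supported $F$,
$$
e^{y^2/2k^2}K_kF(y)=\int e^{y\theta/k^2}\,\frac{e^{-\theta^2/2k^2}}{N(\theta)}\,dF(\theta).
$$
The derivatives at $y=0$ give all moments of the compactly supported measure $e^{-\theta^2/2k^2}N(\theta)^{-1}dF(\theta)$. They determine that measure, and hence $F$. So $F\mapsto K_kF$ is injective.

It follows that $f_1=f_0$ exactly when $F_0$ has density $K_kF_0$. Direct substitution shows that $F_*$ has this property. Suppose that two such densities had a nonzero difference $u$. Then $u$ would take both signs, and positivity of the kernel would give
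$$
|u(y)|=\left|\int K_k(y\mid x)u(x)\,dx\right|<\int K_k(y\mid x)|u(x)|\,dx\qquad(|y|\le a).
$$
Integrating over $y$ yields a contradiction.

By injectivity again, $f_2=f_1$ would force $f_0^{1/3}$ to be proportional to $f_0$. Then $f_0$ would be a positive constant on $[-a,a]$. This is impossible, because its defining formula extends to a real analytic function on $\mathbb R$ that vanishes at infinity. ∎
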